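# Elementary uniform convergence bounds through dilation and pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound of Cousins and Riondato to the Supremum Deviation (SD) in terms of the empirically centralized Rademacher average and the empirical wimpy variance. The original proof establishes two self-bounding properties and invokes three concentration theorems obtained by the entropy method. Ours uses convexity and Markov's inequality. One induction, in which the variables not yet revealed are *dilated*, yields all the tail bounds that are needed, Bousquet's included. A random *pairing* of the sample removes the dependence caused by centralization. The resulting bound is slightly stronger than the original.

## 1 Introduction

Let $\mathcal F$ be a family of functions from a domain $\mathcal X$ to a bounded interval, and let $\boldsymbol x=(x_1,\dots,x_m)$, $m\ge2$, be drawn i.i.d. from a distribution $\mathcal D$. Write $\hat{\mathbb E}_{\boldsymbol x}[f]$ for the average of $f$ over $\boldsymbol x$. Uniform convergence bounds control the *Supremum Deviation (SD)*

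$$\mathsf{SD}\doteq\sup_{f\in\mathcal F}\big|\hat{\mathbb E}_{\boldsymbol x}[f]-\mathbb E_{\mathcal D}[f]\big| .$$

As is customary, suprema over $\mathcal F$ are taken to be measurable, which is automatic for countable $\mathcal F$. The relevant parameters are the *widest range* $r\doteq\sup_{f,x,y}(f(x)-f(y))$ and the *wimpy variance* $\mathsf W\doteq\sup_f\operatorname{Var}_{\mathcal D}[f]$.

The main theorem of Cousins and Riondato [6, Thm. 4] bounds the SD through two statistics of the *empirically centralized* functions $f-\hat{\mathbb E}_{\boldsymbol x}[f]$. They are the Empirical Rademacher Average (ERA) and the empirical wimpy variance with Bessel's correction,

$$\hat{\mathsf R}\doteq\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_i\big(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\big)\Big|,\qquad
\hat{\mathsf V}\doteq\sup_{f\in\mathcal F}\frac1{m-1}\sum_{i=1}^m\big(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\big)^2,$$

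where the $\sigma_i$ are independent uniform signs. Centralization introduces a bias, measured by

$$\mathsf b\doteq\mathsf b(m)\doteq\mathbb E_{\boldsymbol\sigma}\Big|\frac1m\sum_{i=1}^m\sigma_i\Big|\le\frac1{\sqrt m}.$$

Every summand of $\hat{\mathsf R}$ and $\hat{\mathsf V}$ depends on the whole sample. The proof in [6] handles this with a bias estimate and two leave-one-out calculations of self-bounding properties. It then applies two inequalities of Boucheron, Lugosi, and Massart [2, 3] and one of Bousquet [4], all of which rest on the entropy method. Maillard and Saumard [10] recently proved a self-bounding property for general exchangeable weights. It covers $\hat{\mathsf R}$, but it relies on the same concentration theory, and its variance factor is about three times the one needed here.

**Contributions.** We prove the bound of [6, Thm. 4] without assuming any of these results. A *dilation lemma* (Lemma 1) gives both tail bounds that we use (Lemmas 2 and 3), in a few lines each. Pairing the sample points (Lemma 4) lets one of them handle $\hat{\mathsf R}$ and $\hat{\mathsf V}$ alike (Thm. 1). A union bound then gives Thm. 2, which implies the original bound term by term (Coro. 1). Complete proofs are in App. A.

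## 2 Dilation

A *vector* is a bounded real function on an index set, with norm $\|u\|\doteq\sup_f|u(f)|$. Throughout this section:

- $Y_1,\dots,Y_n$ are independent random vectors with $\|Y_i\|\le1$;
- $N$ is a seminorm on $n$-tuples of vectors with $N(u_1,\dots,u_n)\le\sum_i\|u_i\|$;
- $Z\doteq N(Y_1,\dots,Y_n)$, and $\bar Z$ is any conditional expectation of $Z$, possibly $Z$ itself.

An *increment* is a random variable

$$\Delta=N(u_1,\dots,u_{j-1},Y_j,u_{j+1},\dots,u_n)-N(u_1,\dots,u_{j-1},0,u_{j+1},\dots,u_n),$$

where $j$ and the vectors $u_i$ are fixed. By the triangle inequality, $|\Delta|\le1$.

**Lemma 1.** *Let $t\in\mathbb R$ and $\theta,\kappa\ge0$, with $t(\theta-1)\ge0$. Suppose that every increment satisfies*

$$\mathbb E[e^{t\Delta}]\le1+\kappa+t\theta\,\mathbb E[\Delta].\tag{1}$$

*Then $\ln\mathbb E[e^{tZ}]\le n\kappa+t\theta\,\mathbb E[Z]$.*

The proof reveals the $Y_i$ one at a time and multiplies the unrevealed ones by $\theta$. Convexity moves the factor $\theta$ in (1) inside $N$, which closes the induction.

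For $\theta=1$ the process in the proof is the Doob martingale, applied to norms by Yurinskii [16]. Potentials with rescaled future terms occur in online learning [14]. Chekuri et al. [5] prove Chernoff bounds for submodular functions by induction, and Alon et al. [1] prove a concentration inequality with rescaled Bernoulli marginals. We are not aware of an earlier appearance of Lemma 1.

**Upper tail** The first consequence is Bousquet's inequality [4, Thm. 2.3].

**Lemma 2.** *Let $N(u_1,\dots,u_n)=\|\sum_iu_i\|$. Suppose that $\mathbb E[Y_i(f)]=0$ and $\mathbb E[Y_i(f)^2]\le w$ for all $i$ and $f$. For $L>0$, with probability at least $1-e^{-L}$,*

$$\bar Z\le\mathbb E[Z]+\frac L3+\sqrt{2(nw+2\mathbb E[Z])L}.$$

Our estimate for a single increment adapts one in Bousquet's proof. Lemma 1 replaces the tensorization of entropy and the differential inequality that follows it. The short proofs of Talagrand's inequality by Ledoux [8] and Panchenko [12] use, respectively, logarithmic Sobolev inequalities and Talagrand's inequality on the cube, and they do not give these constants.

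**Lower tail** For $z,c\ge0$, let

$$\Phi(z,c)\doteq z+\frac{2c}3+\sqrt{\frac{c^2}3+2cz}=\Big(\sqrt{c/2}+\sqrt{z+c/6}\Big)^2 .$$

This function is nondecreasing in each argument, and $\Phi(sz,sc)=s\,\Phi(z,c)$ for $s\ge0$. The second consequence is a special case of the self-bounding inequality of [2].

**Lemma 3.** *Suppose that $N$ is unchanged when any one argument is negated. For $L>0$, with probability at least $1-e^{-L}$,*

$$\mathbb E[Z]\le\Phi(\bar Z,L).$$

## 3 Empirical centralization

The difference of two observations is centered without any estimate of the mean, and differences over disjoint pairs are independent. We therefore compare $\hat{\mathsf R}$ and $\hat{\mathsf V}$ with statistics of such differences, averaged over all pairings. This averaging is Hoeffding's device for U-statistics [7, Sect. 5].

Define vectors indexed by $\mathcal F$ by $X_i(f)\doteq f(x_i)-\mathbb E_{\mathcal D}[f]$. Their average $\bar X$ satisfies $\mathsf{SD}=\|\bar X\|$. Let $k\doteq\lfloor m/2\rfloor$, and let $\pi$ be a uniform permutation of $\{1,\dots,m\}$, independent of $\boldsymbol x$. The vectors

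$$D_i\doteq X_{\pi(2i-1)}-X_{\pi(2i)},\qquad i=1,\dots,k,$$

are i.i.d. and symmetric, and $\|D_i\|\le r$. Set

$$T\doteq\mathbb E_{\boldsymbol\sigma}\Big\|\sum_{i=1}^k\sigma_iD_i\Big\| .$$

**Bias** The statistic $T$ links the expected SD to the centralized ERA.

**Lemma 4.** *We have*

$$k\,\mathbb E[\mathsf{SD}]\le\mathbb E[T],\qquad\mathbb E[T\mid\boldsymbol x]\le\frac{2k}{1-\mathsf b}\,\hat{\mathsf R},\qquad m(1-\mathsf b)\le2k .$$

For even $m$, the quantity $\mathbb E[T\mid\boldsymbol x]/k$ is the permutational Rademacher complexity of Tolstikhin, Zhivotovskiy, and Blanchard. The middle inequality then follows from their coupling [15, proof of Thm. 3]. We use the same coupling, but we find its constant by symmetry instead of by binomial sums, which also covers odd $m$.

**Concentration** Applying Lemma 3 to $T$ and to $\sum_iD_i(f)^2$ gives sample-dependent bounds to the two unknown quantities in Lemma 2.

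**Theorem 1.** *Let $m\ge2$ and $L>0$. Each of the following holds with probability at least $1-e^{-L}$:*

$$\mathbb E[\mathsf{SD}]\le\frac{2\lambda_0}{1-\mathsf b},\quad\text{where }\lambda_0\doteq\Phi\Big(\hat{\mathsf R},\frac{rL}m\Big),\tag{2}$$

$$\mathsf W\le\nu_0,\quad\text{where }\nu_0\doteq\Phi\Big(\hat{\mathsf V},\frac{r^2L}{m-1}\Big).\tag{3}$$

Inequality (3) needs no uniformity over $\mathcal F$, because one function of nearly maximal variance suffices. For a single function, bounds of this kind are due to Maurer and Pontil [11]. Peel et al. [13] give a treatment through U-statistics.

## 4 Uniform convergence bounds

**Bounds to the SD** Substituting (2) and (3) into Lemma 2 gives our main result.

**Theorem 2.** *Let $m\ge2$, $\eta\in(0,1)$, and $L\doteq\ln\frac3\eta$. With probability at least $1-\eta$,*

$$\mathsf{SD}\le\frac{2\lambda_0}{1-\mathsf b}+\frac{rL}{3m}+\sqrt{\frac{2\big(\nu_0+4r\lambda_0/(1-\mathsf b)\big)L}m}.\tag{4}$$

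**Corollary 1** ([6, Thm. 4]). *Let $m\ge4$, $\eta\in(0,1)$, $L\doteq\ln\frac3\eta$, and $\chi\doteq1+2\mathsf b$. Define*

$$\lambda\doteq\hat{\mathsf R}+\frac{2r\chi L}{3m}+\sqrt{\Big(\frac{r\chi L}{\sqrt3\,m}\Big)^2+\frac{2r\chi(\hat{\mathsf R}+r\mathsf b)L}m},$$

$$\nu\doteq\hat{\mathsf V}+\frac{r^2L}{m-1}+\sqrt{\Big(\frac{r^2L}{m-1}\Big)^2+\frac{2r^2\hat{\mathsf V}L}{m-1}} .$$

*With probability at least $1-\eta$,*

$$\mathsf{SD}\le\frac{2\lambda}{1-2\mathsf b}+\frac{2rL}{3m}+\sqrt{\frac{2\big(\nu+8r\lambda/(1-2\mathsf b)\big)L}m}.\tag{5}$$

Compared with (5), the bound (4) has $1-\mathsf b$ in place of $1-2\mathsf b$, and it contains neither the factor $\chi$ nor the additive term $r\mathsf b$.

The statement in [6] also recalls two intermediate results, to explain the choice of $\nu$ and $\lambda$. The first, $\Pr(\mathsf W>\nu)\le\eta/3$, follows from (3). The second [6, Thm. 1] compares $\lambda$ with $\mathbb E[\hat{\mathsf R}]$. Its only role is to bound $\mathbb E[\mathsf{SD}]$, which (2) does directly, so we neither use it nor reprove it.

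Bypassing that result also avoids a step that fails as printed. For a single function with sample values $(1,0,\dots,0)$, inequality (23) in the supplement of [6] reads $1/m\le(m-1)/m^2$. Our proof shows that (5) is unaffected.

**Order of magnitude** Let $\rho\doteq\frac1m\mathbb E\|\sum_i\sigma_iX_i\|$ be the Rademacher average of the distributionally centralized family. In [6], the r.h.s. of (5) is summarized as

$$\frac{2\hat{\mathsf R}}{1-2\mathsf b}+\mathrm O\Bigg(\frac{rL}m+\sqrt{\frac{(\mathsf W+r\rho+r^2/\sqrt m)L}m}\Bigg),\tag{6}$$

with $\ln\frac1\eta$ in place of $L$. The two are of the same order for $\eta\le1/2$. Since (6) replaces random quantities by population ones, we read it as holding with probability at least $1-\eta$, and we verify it at the end of App. A.

## 5 Conclusions

The empirically centralized bound to the SD follows from one convexity induction and one coupling of signs. The induction supplies the constants previously obtained by the entropy method. The coupling reduces the centralized ERA to an ordinary Rademacher average of independent differences, so no leave-one-out analysis is required.

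## A Proofs

**Proof of Lemma 1.** Let $\mathbb E_j$ denote expectation given $Y_1,\dots,Y_j$, and let

$$M_j\doteq\mathbb E_j\big[N(Y_1,\dots,Y_j,\theta Y_{j+1},\dots,\theta Y_n)\big].$$

Then $M_0=\theta\,\mathbb E[Z]$ and $M_n=Z$. Fix $j\ge1$ and put

$$g(s)\doteq N(Y_1,\dots,Y_{j-1},sY_j,\theta Y_{j+1},\dots,\theta Y_n),\qquad\Delta\doteq g(1)-g(0).$$

Since $g(0)$ does not involve $Y_j$, we have $C\doteq\mathbb E_{j-1}[g(0)]=\mathbb E_j[g(0)]$. Hence

$$M_j-C=\mathbb E_j[\Delta],\qquad M_{j-1}-C=\mathbb E_{j-1}[g(\theta)-g(0)].$$

As $g$ is convex, $g(\theta)-g(0)$ is at least $\theta\Delta$ when $\theta\ge1$, and at most $\theta\Delta$ when $0\le\theta\le1$. The condition $t(\theta-1)\ge0$ therefore gives $t\theta\Delta\le t(g(\theta)-g(0))$. By Jensen's inequality, and by (1) applied conditionally on all the $Y_i$ with $i\ne j$,

$$\mathbb E_{j-1}\big[e^{t(M_j-C)}\big]\le\mathbb E_{j-1}\big[e^{t\Delta}\big]\le1+\kappa+t\theta\,\mathbb E_{j-1}[\Delta]\le e^{\kappa+t(M_{j-1}-C)} .$$

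Cancel $e^{-tC}$ and take expectations to get $\mathbb E[e^{tM_j}]\le e^\kappa\,\mathbb E[e^{tM_{j-1}}]$. Iterating over $j$ proves the claim. ∎

The next two proofs share the usual Chernoff calculation. Let $\phi(t)\doteq e^t-1-t$. The ratio $\phi(t)/t^2=\int_0^1(1-s)e^{st}\,ds$ is increasing. Also $(1-t/3)\phi(t)\le t^2/2$ on $\mathbb R$: the difference of the two sides vanishes at $0$ together with its derivative, and its second derivative is $(1-(1-t)e^t)/3\ge0$.

Suppose that, for some $v>0$ and some nonzero $t<3$,

$$\ln\mathbb E\big[e^{t(Z-\mathbb E[Z])}\big]\le v\,\phi(t).\tag{7}$$

By Jensen's inequality, (7) also holds for $\bar Z$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$t(\bar Z-\mathbb E[Z])\le L+v\,\phi(t)\le t\left[\frac Lt+\frac v{2(1/t-1/3)}\right].\tag{8}$$

When $1/t=1/3\pm\sqrt{v/(2L)}$, the bracket equals $L/3\pm\sqrt{2vL}$.

**Proof of Lemma 2.** An increment has the form $\Delta=\|u+Y_j\|-\|u\|$ for a fixed vector $u$. For an index $f$, choose $s\in\{\pm1\}$ with $s\,u(f)=|u(f)|$. Then

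$$0\le1-\Delta\le1-sY_j(f)+\big(\|u\|-|u(f)|\big).$$

Square, take expectations, and let $|u(f)|$ approach $\|u\|$. This gives $\mathbb E[(1-\Delta)^2]\le1+w$, that is, $\mathbb E[\Delta^2]\le w+2\,\mathbb E[\Delta]$. For $t>0$, the bound $\Delta\le1$ gives $\phi(t\Delta)\le\phi(t)\Delta^2$, so

$$\mathbb E[e^{t\Delta}]\le1+t\,\mathbb E[\Delta]+\phi(t)\,\mathbb E[\Delta^2]\le1+w\phi(t)+\big(t+2\phi(t)\big)\mathbb E[\Delta].$$

Lemma 1, with $\kappa=w\phi(t)$ and $\theta=1+2\phi(t)/t$, now yields (7) with $v=nw+2\,\mathbb E[Z]$. If $v=0$, then $Z=0$ almost surely. Otherwise, use (8) with the plus sign. ∎

**Proof of Lemma 3.** An even convex function is minimal at $0$, so every increment lies in $[0,1]$. Hence $e^{t\Delta}\le1+(e^t-1)\Delta$. For $t<0$, Lemma 1 with $\kappa=0$ and $\theta=(e^t-1)/t\in(0,1)$ yields (7) with $v=\mathbb E[Z]$.

If $v\le2L/9$, then $v\le\Phi(\bar Z,L)$ always holds. Otherwise the minus sign in (8) gives a negative $t$, and with probability at least $1-e^{-L}$,

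$$\bar Z\ge v+L/3-\sqrt{2vL}.$$

This says $(\sqrt v-\sqrt{L/2})^2\le\bar Z+L/6$, which implies $v\le\Phi(\bar Z,L)$. ∎

**Proof of Lemma 4.** The $D_i$ are independent and symmetric, so $\mathbb E[T]=\mathbb E\|\sum_iD_i\|$. Apply Jensen's inequality twice, first averaging out the independent centered vectors $X_{\pi(2i)}$, and then averaging over $\pi$ given $\boldsymbol x$:

$$\mathbb E[T]\ge\mathbb E\Big\|\sum_{i=1}^kX_{\pi(2i-1)}\Big\|\ge\mathbb E\|k\bar X\|=k\,\mathbb E[\mathsf{SD}].$$

Next, $\mathbb E[T\mid\boldsymbol x]=\mathbb E_{\boldsymbol\tau}\|\sum_{i=1}^m\tau_iX_i\|$, where $\boldsymbol\tau$ is a uniform arrangement of $k$ entries $+1$, $k$ entries $-1$, and $m-2k$ zeros. We construct $\boldsymbol\tau$ from independent signs $\sigma_1,\dots,\sigma_m$. Sort the indices by increasing $\sigma_i$, breaking ties uniformly at random. Put $\tau_i=-1$ on the first $k$ indices, $\tau_i=1$ on the last $k$, and $\tau_i=0$ on the middle index if $m$ is odd.

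The law of $(\boldsymbol\sigma,\boldsymbol\tau)$ is invariant under permutations of the indices. So $\boldsymbol\tau$ is uniform, and $\mathbb E[\sigma_i\mid\boldsymbol\tau]$ is a function of $\tau_i$ alone, the same for every $i$. The law is also invariant under negating both vectors, so this function is odd. Thus $\mathbb E[\boldsymbol\sigma\mid\boldsymbol\tau]=c\,\boldsymbol\tau$ for a constant $c\le1$.

If $p$ of the $\sigma_i$ are negative, then for $i\le k$ the $i$-th smallest and $i$-th largest signs differ exactly when $i\le\min(p,m-p)$. Therefore

$$\sum_i\sigma_i\tau_i=2\min(p,m-p)=m-\Big|\sum_i\sigma_i\Big| .$$

Taking expectations gives $2kc=m(1-\mathsf b)$, which proves the third claim and shows that $c>0$. Finally, $\sum_i\tau_i=0$ and Jensen's inequality give

$$c\,\mathbb E[T\mid\boldsymbol x]=\mathbb E_{\boldsymbol\tau}\Big\|\sum_ic\,\tau_i(X_i-\bar X)\Big\|\le\mathbb E_{\boldsymbol\sigma}\Big\|\sum_i\sigma_i(X_i-\bar X)\Big\|=m\hat{\mathsf R},$$

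which is the second claim. ∎

The remaining statements are trivial when $r=0$, so we rescale $\mathcal F$ to have $r=1$.

**Proof of Thm. 1.** Apply Lemma 3 to the vectors $D_i$, with $N(u_1,\dots,u_k)=\mathbb E_{\boldsymbol\sigma}\|\sum_i\sigma_iu_i\|$ and $\bar Z=\mathbb E[T\mid\boldsymbol x]$. By Lemma 4, with probability at least $1-e^{-L}$,

$$k\,\mathbb E[\mathsf{SD}]\le\Phi\Big(\frac{2k\hat{\mathsf R}}{1-\mathsf b},L\Big)=\frac{2k}{1-\mathsf b}\,\Phi\Big(\hat{\mathsf R},\frac{(1-\mathsf b)L}{2k}\Big)\le\frac{2k\lambda_0}{1-\mathsf b}.$$

This is (2).

For (3), fix $f$ and apply Lemma 3 to the scalars $D_i(f)^2\in[0,1]$, with $N(u_1,\dots,u_k)=\sum_i|u_i|$. Here $\mathbb E[Z]=2k\operatorname{Var}_{\mathcal D}[f]$, and

$$\mathbb E[Z\mid\boldsymbol x]=\frac k{m(m-1)}\sum_{i\ne j}\big(f(x_i)-f(x_j)\big)^2=\frac{2k}{m-1}\sum_i\big(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\big)^2\le2k\hat{\mathsf V}.$$

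Since $2k\ge m-1$, it follows that $\Pr(\operatorname{Var}_{\mathcal D}[f]>\nu_0)\le e^{-L}$. Along a sequence of functions whose variances increase to $\mathsf W$, these events increase to $\{\mathsf W>\nu_0\}$. ∎

**Proof of Thm. 2.** Apply Lemma 2 to $X_1,\dots,X_m$, with $w=\mathsf W$ and $\bar Z=Z=m\,\mathsf{SD}$. With probability at least $1-\eta/3$,

$$\mathsf{SD}\le\mathbb E[\mathsf{SD}]+\frac L{3m}+\sqrt{\frac{2(\mathsf W+2\,\mathbb E[\mathsf{SD}])L}m}.$$

With probability at least $1-\eta$, this holds together with (2) and (3). Substituting them gives (4). ∎

**Proof of Coro. 1.** We have $1-2\mathsf b>0$, since $\mathsf b(4)=3/8$ and $\mathsf b(m)\le1/\sqrt5$ for $m\ge5$. Comparing the definitions term by term gives $\lambda_0\le\lambda$ and $\nu_0\le\nu$. So the r.h.s. of (4) is at most that of (5). ∎

**Verification of (6).** This estimate plays no part in the proofs above. Let $\ell\doteq L/m$. By the definitions of $\lambda$ and $\nu$, the r.h.s. of (5) is

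$$\frac{2\hat{\mathsf R}}{1-2\mathsf b}+\mathrm O\Big(\ell+\sqrt{(\hat{\mathsf V}+\hat{\mathsf R}+\mathsf b)\,\ell}\Big).$$

Let $Q_i\doteq X_i^2-\mathbb E[X_i^2]$, with squares taken coordinatewise. Then

$$\hat{\mathsf R}\le\mathsf b+\frac1m\mathbb E_{\boldsymbol\sigma}\Big\|\sum_i\sigma_iX_i\Big\|,\qquad\hat{\mathsf V}\le2\mathsf W+\frac2m\Big\|\sum_iQ_i\Big\| .$$

For independent vectors with $\|X_i\|\le1$, the standard symmetrization and contraction inequalities [9, Lemma 6.3 and Thm. 4.12] give

$$\mathbb E\Big\|\sum_iQ_i\Big\|\le2\,\mathbb E\Big\|\sum_i\sigma_iX_i^2\Big\|\le8\,\mathbb E\Big\|\sum_i\sigma_iX_i\Big\|=8m\rho .$$

Both $(\sigma_iX_i)_i$ and $(Q_i)_i$ satisfy the hypotheses of Lemma 2 with $w=\mathsf W$. Applying it to each, with $\bar Z=\mathbb E[Z\mid\boldsymbol x]$, gives $\hat{\mathsf R}+\hat{\mathsf V}=\mathrm O(\mathsf W+\rho+\mathsf b+\ell)$ with probability at least $1-2\eta/3$. Since $\mathsf b\le1/\sqrt m$, (6) follows. ∎
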